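# Nonparametric regression estimation of conditional tails: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Goegebeur, Guillou and Schorgen for kernel-weighted powers of log-excesses over a high non-random threshold. We keep their setting: independent observations, a conditional Pareto-type tail, Lipschitz conditions in the covariate, bounded kernels with compact support, and the same rates for the bandwidth and the threshold. All moments of the statistic are obtained from one expectation under a gamma distribution. The limit theorem for the centred statistic then follows without the second order condition assumed originally. Under that condition, with a negative second order parameter, a telescoping sum gives the bias and hence the limit laws of the tail index estimators. Uniform inequalities of Drees type are not needed.

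**Keywords:** conditional tail index, Pareto-type distribution, kernel statistic, asymptotic normality, bias-correction.

## 1 Introduction

Extrapolation in a heavy-tailed sample is governed by the tail index; see de Haan and Ferreira (2006) for the general theory. When a response $Y>0$ is observed together with a random covariate $X\in\mathbb R^p$, this index becomes a function of the covariate and has to be estimated locally. This paper concerns the limit theory of such local estimators.

Write $g$ for the density of $X$ and $\bar F(y;x):=\mathbb P(Y>y\mid X=x)$. Throughout, the conditional tail is of Pareto-type:

$$\bar F(y;x)=y^{-1/\gamma(x)}\ell(y;x),\qquad y>0, \tag{1}$$

where $\gamma(x)>0$ and the positive function $\ell$ satisfies

$$\lim_{y\to\infty}\ell(ay;x)/\ell(y;x)=1\qquad\text{for every } a>0. \tag{2}$$

Without covariates, estimators built from powers of log-excesses go back to Hill (1975), and were developed by Gomes and Martins (2001) and Segers (2001), among others. With random covariates, Daouia *et al.* (2011) and Gardes and Girard (2012) estimated $\gamma(x)$ through kernel quantile estimators. Goegebeur, Guillou and Schorgen (2014), henceforth GGS, worked directly with kernel-weighted powers of log-excesses. They proved the joint asymptotic normality of these statistics (their Theorem 1) and deduced that of two families of estimators (their Theorems 2–5). Later work includes uniform consistency (Goegebeur *et al.*, 2015) and the conditional Hill estimator for mixing data with a scalar covariate, treated through the tail empirical process (Bladt *et al.*, 2025).

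The proof in GGS is the only one we know of their theorems under their assumptions. Its difficulty lies in the moments. The error due to smoothing is split into four nested levels of integrals, and the uniform second order inequality of Drees (1998) is used both for that error and for the bias. Our aim is to remove this calculation. We write the normalized mean as an expectation under a gamma distribution. Monotonicity of $\bar F$ supplies an integrable bound, and a single inequality then disposes of the smoothing error. This is all that the central limit theorem needs, so the second order condition drops out of it. The bias follows by bounded convergence, and both families of estimators are handled by one application of the $\delta$-method.

Several ingredients are known. The outline (moments, a triangular array, the $\delta$-method) is that of GGS; Stupfler (2019) uses a similar outline without covariates. Bounds of order $h\ln y$ for the oscillation of $\ln\bar F(y;\cdot)$ over a ball of radius $h$ appear in GGS and in Gardes and Girard (2012, Lemma 1), and Girard *et al.* (2022) work with the corresponding modulus. Our bound (11) is a known consequence of extended regular variation with a negative index (de Haan and Ferreira, 2006, Theorem B.2.2). We prove it directly, together with the classical uniform convergence theorem on which it rests. Our contribution is the shorter route, which takes no result from GGS or from the theory of regular variation for granted.

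Section 2 states the two lemmas, the central limit theorem and the limit law of the estimators. Section 3 derives the results on bias-correction. All proofs are in the appendix.

## 2 The estimators and their asymptotic properties

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Fix a point $x$ with $g(x)>0$ and write $\gamma:=\gamma(x)$. Let $h=h_n\to0$ and $\omega_n\to\infty$ be positive non-random sequences. For $t\ge0$ and $K_h(\cdot):=h^{-p}K(\cdot/h)$, put

$$T_n(t,K):=\frac1n\sum_{i=1}^nK_h(x-X_i)(\ln Y_i-\ln\omega_n)_+^t\,\mathbf 1\{Y_i>\omega_n\}.$$

This is the statistic $T_n^{(1,t)}(x,K)$ of GGS. We use their conditions, with $d$ the Euclidean distance.

$(\mathcal G)$ *For some $c_g>0$ and all $z,z'$, $\ |g(z)-g(z')|\le c_g\,d(z,z')$.*

$(\mathcal F)$ *For some $c_{\bar F}>0$ and $y_0>1$, and all $z,z'$ and $y\ge y_0$,*

$$\left|\frac{\ln\bar F(y;z)}{\ln\bar F(y;z')}-1\right|\le c_{\bar F}\,d(z,z').$$

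$(\mathcal K)$ *The kernel is a bounded probability density on $\mathbb R^p$ that vanishes outside the unit ball.*

The next condition enters only through the bias.

$(\mathcal R_2)$ *There are $\rho=\rho(x)<0$ and a function $b(y;x)\to0$, eventually of constant sign, such that for all $a>0$*

$$\lim_{y\to\infty}\frac{\bar F(ay;x)/\bar F(y;x)-a^{-1/\gamma}}{b(y;x)}=a^{-1/\gamma}\,\frac{a^{\rho/\gamma}-1}{\gamma\rho}.$$

Set

$$S_n(t,K):=\frac{T_n(t,K)}{\gamma^t\,\Gamma(t+1)\,\bar F(\omega_n;x)\,g(x)},\qquad Q_n(v):=\frac{\ell(\omega_ne^v;x)}{\ell(\omega_n;x)}.$$

Let $V$ have the gamma distribution with shape $t$ and scale $\gamma$, with $V=0$ when $t=0$. Thus

$$\mathbb E\,e^{aV}=(1-a\gamma)^{-t},\qquad a<1/\gamma. \tag{3}$$

**Lemma 1** *Assume (1), (2), $(\mathcal G)$, $(\mathcal F)$ and $(\mathcal K)$. If $h\ln\omega_n\to0$, then for every $t\ge0$*

$$\mathbb E\,S_n(t,K)=\mathbb E\,Q_n(V)+O(h\ln\omega_n)\qquad\text{and}\qquad\mathbb E\,Q_n(V)\to1 .$$

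**Lemma 2** *Assume $(\mathcal R_2)$ and write $b_n:=b(\omega_n;x)$. Then for every $t\ge0$*

$$\mathbb E\,Q_n(V)=1+\beta_tb_n+o(b_n),\qquad\text{where }\ \beta_t:=\frac{(1-\rho)^{-t}-1}{\gamma\rho}.$$

Lemma 1 alone gives the main result. It is Theorem 1 of GGS with $(\mathcal R_2)$ removed from the hypotheses. Put $r_n:=\sqrt{nh^p\bar F(\omega_n;x)g(x)}$ and, for $t_1,\dots,t_J\ge0$,

$$\mathbb T_n:=\frac{1}{\bar F(\omega_n;x)g(x)}\,\big[T_n(t_1,K_1),\dots,T_n(t_J,K_J)\big]'.$$

**Theorem 1** *Assume (1), (2), $(\mathcal G)$ and $(\mathcal F)$, and let $K_1,\dots,K_J$ satisfy $(\mathcal K)$. If $h\ln\omega_n\to0$ and $nh^p\bar F(\omega_n;x)\to\infty$, then*

$$r_n\,[\mathbb T_n-\mathbb E\,\mathbb T_n]\xrightarrow{\mathcal D}N_J(0,\Sigma),\qquad\sigma_{j,k}:=\gamma^{t_j+t_k}\,\Gamma(t_j+t_k+1)\,\|K_jK_k\|_1 .$$

We turn to the estimators. For $0\le s<t$ define

$$\hat\gamma_n(t,s,K,L):=\left(\frac{\Gamma(s+1)\,T_n(t,K)}{\Gamma(t+1)\,T_n(s,L)}\right)^{1/(t-s)}=\gamma\left(\frac{S_n(t,K)}{S_n(s,L)}\right)^{1/(t-s)}. \tag{4}$$

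In the results below the denominator is positive with probability tending to one, so the definition on the complementary event is immaterial. The two families of GGS are $\hat\gamma_n^{(1)}=\hat\gamma_n(t,0,K,L)$ for $t>0$ and $\hat\gamma_n^{(2)}=\hat\gamma_n(t+1,t,K,L)$ for $t\ge0$. Put

$$\mu(t,s):=\frac{(1-\rho)^{-t}-(1-\rho)^{-s}}{\rho\,(t-s)},\qquad c(t,s):=\frac{\Gamma(t+s+1)}{\Gamma(t+1)\Gamma(s+1)}.$$

**Theorem 2** *Assume $(\mathcal R_2)$, $(\mathcal G)$ and $(\mathcal F)$. For $j=1,\dots,J$, let $0\le s_j<t_j$, let $K_j$ and $L_j$ satisfy $(\mathcal K)$, and put $\hat\gamma_{n,j}:=\hat\gamma_n(t_j,s_j,K_j,L_j)$. Suppose that*

$$nh^p\bar F(\omega_n;x)\to\infty,\qquad\sqrt{nh^p\bar F(\omega_n;x)}\;b_n\to\lambda\in\mathbb R,\qquad\sqrt{nh^p\bar F(\omega_n;x)}\;h\ln\omega_n\to0 .$$

*Then*

$$r_n\,[\hat\gamma_{n,j}-\gamma]_{j\le J}\xrightarrow{\mathcal D}N_J\big(\lambda\sqrt{g(x)}\,[\mu_j]_{j\le J},\ \tilde\Sigma\big),$$

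*where $\mu_j:=\mu(t_j,s_j)$ and*

$$\begin{aligned}\tilde\sigma_{j,k}:=\frac{\gamma^2}{(t_j-s_j)(t_k-s_k)}\Big[&c(t_j,t_k)\|K_jK_k\|_1-c(t_j,s_k)\|K_jL_k\|_1\\&-c(s_j,t_k)\|L_jK_k\|_1+c(s_j,s_k)\|L_jL_k\|_1\Big].\end{aligned}$$

For $\hat\gamma_n^{(1)}$, the bias factor $\mu$ and the variance are

$$\frac{(1-\rho)^{-t}-1}{t\rho}\qquad\text{and}\qquad\frac{\gamma^2}{t^2}\Big[c(t,t)\|K\|_2^2+\|L\|_2^2-2\|KL\|_1\Big].$$

For $\hat\gamma_n^{(2)}$ they are

$$\frac1{(1-\rho)^{t+1}}\qquad\text{and}\qquad\frac{\gamma^2c(t,t)}{t+1}\Big[2(2t+1)\|K\|_2^2+(t+1)\|L\|_2^2-2(2t+1)\|KL\|_1\Big].$$

These are Theorems 2 and 3 of GGS. Taking $J=2$ within either family gives their Theorems 4 and 5. Taking $(t,s)=(1,0)$ with uniform kernels gives their Corollary 1 on the local Hill estimator.

## 3 Bias-corrected estimation of $\gamma(x)$

The remaining theoretical results of GGS follow from the same expansions. Take $J=2$ in Theorem 2 and suppose that $\mu_1\ne\mu_2$. This holds for two members of the same GGS family with different values of $t$, because $\mu(t,s)$ is a fixed positive multiple of the average over $[s,t]$ of the strictly decreasing function $w\mapsto(1-\rho)^{-w}$. The weight that cancels the bias is $\alpha(\rho):=\mu_2/(\mu_2-\mu_1)$.

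**Corollary 1** *Assume the conditions of Theorem 2 with $J=2$ and $\mu_1\neq\mu_2$. If $\hat\rho_n\xrightarrow{\mathbb P}\rho$, then, with $\boldsymbol\alpha:=[\alpha(\rho),1-\alpha(\rho)]'$,*

$$r_n\big[\alpha(\hat\rho_n)\hat\gamma_{n,1}+(1-\alpha(\hat\rho_n))\hat\gamma_{n,2}-\gamma\big]\xrightarrow{\mathcal D}N(0,\boldsymbol\alpha'\tilde\Sigma\boldsymbol\alpha).$$

This is Theorem 2 combined with Slutsky's lemma, since $\alpha$ is continuous at $\rho$. It contains Corollaries 2–5 of GGS.

To estimate $\rho$, GGS adapt the method of Fraga Alves *et al.* (2003). Fix $\tau\in\mathbb R$, and let $\psi(a):=a^\tau$ if $\tau\ne0$ and $\psi(a):=\ln a$ if $\tau=0$. With $\psi_{n,j}:=\psi(\hat\gamma_n(j,0,K_j,L_j))$ for $j=1,2,3$, their estimator is

$$\hat\rho_n:=\frac{3(R_n-1)}{R_n-3},\qquad R_n:=\frac{\psi_{n,1}-\psi_{n,2}}{\psi_{n,2}-\psi_{n,3}},$$

defined when $1\le R_n<3$. The following is their Theorem 6.

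**Theorem 3** *Assume $(\mathcal R_2)$, $(\mathcal G)$ and $(\mathcal F)$, and let the six kernels satisfy $(\mathcal K)$. If $r_n|b_n|\to\infty$ and $h\ln\omega_n=o(b_n)$, then $\hat\rho_n\xrightarrow{\mathbb P}\rho$.*

The rates in Theorems 2 and 3 differ, so in Corollary 1 this estimator has to be computed with its own bandwidth and threshold.

## Appendix: Proofs

Throughout, $\varepsilon_n:=h\ln\omega_n$ and $Z_t:=(\ln Y-\ln\omega_n)_+^t\mathbf 1\{Y>\omega_n\}$.

### Proof of Lemma 1

For $t>0$ and any covariate value $x'$, Fubini's theorem gives

$$\mathbb E[Z_t\mid X=x']=\int_0^\infty tv^{t-1}\bar F(\omega_ne^v;x')\,dv=\gamma^t\,\Gamma(t+1)\,\mathbb E\big[e^{V/\gamma}\bar F(\omega_ne^V;x')\big].$$

The two outer terms also agree for $t=0$. Integrate against $K_h(x-x')g(x')\,dx'$ and put $x'=x-hz$. Since $Q_n(v)=e^{v/\gamma}\bar F(\omega_ne^v;x)/\bar F(\omega_n;x)$, we obtain the exact formula

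$$\mathbb E\,S_n(t,K)=\int K(z)\,\mathbb E\big[Q_n(V)\,e^{\theta_n(z,V)}\big]\,dz,\qquad\theta_n(z,v):=\ln\frac{g(x-hz)\,\bar F(\omega_ne^v;x-hz)}{g(x)\,\bar F(\omega_ne^v;x)}. \tag{5}$$

The function $\Lambda(u):=-\ln\bar F(e^u;x)$ is non-decreasing. By (1) and (2), $\Lambda(u+1)-\Lambda(u)$ lies in $[1/(2\gamma),2/\gamma]$ for all large $u$. Adding these increments and using monotonicity gives $\Lambda(u)=O(u)$, and also $\Lambda(u+v)-\Lambda(u)\ge(v-1)/(2\gamma)$ for large $u$ and all $v\ge0$. Hence, for large $n$, all $v\ge0$ and all $z$ in the unit ball,

$$Q_n(v)\le e^{(1+v)/(2\gamma)}, \tag{6}$$

and, by $(\mathcal G)$ and $(\mathcal F)$,

$$|\theta_n(z,v)|\le O(h)+c_{\bar F}\,h\,\Lambda(\ln\omega_n+v)\le C\varepsilon_n(1+v), \tag{7}$$

with $C$ independent of $n$, $z$ and $v$. Insert (6), (7) and $|e^\theta-1|\le|\theta|e^{|\theta|}$ into (5). As soon as $C\varepsilon_n\le1/(4\gamma)$,

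$$\big|\mathbb E\,S_n(t,K)-\mathbb E\,Q_n(V)\big|\le C\varepsilon_n\,\mathbb E\big[(1+V)\,e^{3(1+V)/(4\gamma)}\big],$$

and the last expectation is finite by (3). Finally, $Q_n(v)\to1$ for each $v$ by (2), so (6) and dominated convergence give $\mathbb E\,Q_n(V)\to1$. ∎

### Proof of Theorem 1

Put $U:=(x-X)/h$ and $\pi_n:=h^p\bar F(\omega_n;x)g(x)=r_n^2/n$, and note that $\pi_n\to0$. Let $W\ge0$ be bounded and measurable, and vanish outside the unit ball. Lemma 1 for the kernel $W/\|W\|_1$ gives

$$\mathbb E[W(U)Z_t]=\pi_n\big\{\gamma^t\,\Gamma(t+1)\,\|W\|_1+o(1)\big\}. \tag{8}$$

If $\|W\|_1=0$, the left side is zero and (8) still holds.

Fix $\xi\in\mathbb R^J$ and put $A_n:=\sum_j\xi_jK_j(U)Z_{t_j}$. We have $Z_sZ_t=Z_{s+t}$ and $|A_n|^3\le J^2\sum_j|\xi_j|^3K_j^3(U)Z_{3t_j}$. Therefore (8), with $W=K_j$, $K_jK_k$ and $K_j^3$, yields

$$\mathbb E\,A_n=O(\pi_n),\qquad\mathbb E\,A_n^2=\pi_n\{\xi'\Sigma\xi+o(1)\},\qquad\mathbb E|A_n|^3=O(\pi_n). \tag{9}$$

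Now $r_n\xi'[\mathbb T_n-\mathbb E\,\mathbb T_n]$ is a sum of $n$ independent copies of $B_n:=(A_n-\mathbb E\,A_n)/r_n$. By (9), $n\,\mathbb E\,B_n^2\to\xi'\Sigma\xi$ and $n\,\mathbb E|B_n|^3=O(1/r_n)\to0$. Taylor's formula then gives

$$\big(\mathbb E\,e^{iB_n}\big)^n=\Big(1-\frac{\xi'\Sigma\xi+o(1)}{2n}\Big)^n\longrightarrow e^{-\xi'\Sigma\xi/2}.$$

The theorem follows from Lévy's continuity theorem. ∎

### Proof of Lemma 2

Put $f(u):=\ln\ell(e^u;x)$ and $H(v):=(e^{\rho v/\gamma}-1)/(\gamma\rho)$. Since $b\to0$, condition $(\mathcal R_2)$ gives, for each $v$,

$$\frac{Q_n(v)-1}{b_n}\to H(v)\qquad\text{and}\qquad\lim_{u\to\infty}\frac{f(u+v)-f(u)}{b(e^u;x)}=H(v). \tag{10}$$

By (3), $\mathbb E\,H(V)=\beta_t$. Also $\ln Q_n(v)=f(\ln\omega_n+v)-f(\ln\omega_n)$. The lemma will therefore follow by bounded convergence once we show that

$$\sup_{v\ge0}|f(u+v)-f(u)|=O(|b(e^u;x)|)\qquad\text{as }u\to\infty. \tag{11}$$

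Let $D(u):=f(u+1)-f(u)$. By (10), $D(u)\sim H(1)\,b(e^u;x)$ with $H(1)>0$, and

$$\frac{D(u+v)}{D(u)}\to\frac{H(v+1)-H(v)}{H(1)}=e^{\rho v/\gamma}. \tag{12}$$

This convergence is uniform for $0\le v\le1$, as recalled at the end of the proof. Since $\rho<0$, there is a $q\in(0,1)$ such that, for all large $u$, we have $|D(u+1)|\le q|D(u)|$ and $|D(u+v)|\le2|D(u)|$ for $0\le v\le1$. By iteration,

$$|D(u+v+k)|\le2q^k|D(u)|\qquad\text{for all }v\ge0\text{ and }k=0,1,2,\dots$$

By (2), $f(u+v+k)-f(u+k)\to0$ as $k\to\infty$. Telescoping therefore gives

$$|f(u+v)-f(u)|=\Big|\sum_{k\ge0}\big[D(u+k)-D(u+v+k)\big]\Big|\le\frac{4|D(u)|}{1-q},$$

which is (11).

The uniformity in (12) is the classical uniform convergence theorem (Bingham *et al.*, 1987, Theorem 1.2.1). We include an averaging proof, for which no novelty is claimed. The function $\varphi(u):=\ln|D(u)|-\rho u/\gamma$ is measurable because $\bar F$ is monotone, and $\varphi(u+w)-\varphi(u)\to0$ for each $w$. Put $\delta(u,u'):=\min\{1,|\varphi(u)-\varphi(u')|\}$. By bounded convergence, $I(u):=\int_0^2\delta(u,u+w)\,dw\to0$. For $0\le v\le1$ the triangle inequality gives

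$$\delta(u,u+v)\le\int_1^2\big[\delta(u,u+w)+\delta(u+v,u+w)\big]\,dw\le I(u)+I(u+v),$$

and the right side tends to zero uniformly in $v$. ∎

### Proof of Theorem 2

The assumptions imply $\varepsilon_n\to0$. By Lemmas 1 and 2,

$$\mathbb E\,S_n(t,K)=1+\beta_tb_n+o(b_n)+O(\varepsilon_n). \tag{13}$$

Together with Theorem 1, this gives, jointly for any finite number of pairs $(t,K)$,

$$r_n\,[S_n(t,K)-1]\xrightarrow{\mathcal D}\lambda\sqrt{g(x)}\,\beta_t+G(t,K),$$

where $G$ is centred Gaussian with $\operatorname{Cov}(G(t,K),G(s,L))=c(t,s)\|KL\|_1$. The map $(a,a')\mapsto\gamma(a/a')^{1/(t-s)}$ in (4) has gradient $\gamma(1,-1)/(t-s)$ at $(1,1)$, and $\gamma(\beta_t-\beta_s)/(t-s)=\mu(t,s)$. The $\delta$-method thus gives, jointly in $j$,

$$r_n\,[\hat\gamma_{n,j}-\gamma]\xrightarrow{\mathcal D}\lambda\sqrt{g(x)}\,\mu_j+\frac{\gamma}{t_j-s_j}\big[G(t_j,K_j)-G(s_j,L_j)\big].$$

The covariance matrix of this limit is $\tilde\Sigma$. ∎

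### Proof of Theorem 3

Since $b_n\to0$, the assumptions give $r_n\to\infty$ and $\varepsilon_n\to0$. By Theorem 1 and (13), $S_n(t,K)=1+\beta_tb_n+o_{\mathbb P}(b_n)$. Hence, by (4),

$$\psi_{n,j}=\psi(\gamma)+\psi'(\gamma)\,\mu(j,0)\,b_n+o_{\mathbb P}(b_n),\qquad\psi'(\gamma)\neq0 .$$

With $w:=1/(1-\rho)$ we have $\rho\,\mu(j,0)=(w^j-1)/j$. Therefore

$$R_n\xrightarrow{\mathbb P}\frac{\mu(1,0)-\mu(2,0)}{\mu(2,0)-\mu(3,0)}=\frac{(w-1)^2/2}{(w-1)^2(2w+1)/6}=\frac{3(1-\rho)}{3-\rho}\in(1,3).$$

The map $R\mapsto3(R-1)/(R-3)$ is continuous at this limit and sends it to $\rho$. ∎
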